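# Bandwidths Can Replace Rank: A Sharp Threshold for Lossless Data Unification in Universal Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Universal outlier detection (OD) needs one representation for datasets of different dimensions. UniOD (Fu & Fan, 2026) obtains it by keeping the $d$ leading eigenpairs of Gaussian similarity matrices at $K$ bandwidths. We ask whether these features still determine the dataset. For data in $\mathbb R^D$ with $D\ge2$, we prove that they determine almost every dataset of every size, up to isometry and scaling, if and only if $Kd\ge D$. This holds for every choice of distinct bandwidths. Thus $D$ eigenpairs at one bandwidth suffice, and so does one eigenpair at each of $D$ bandwidths. For a given sample size $n\ge(2K+1)d$, the transition occurs at the parameter count and is all or nothing. On one side the whole dataset is recoverable. On the other side no nontrivial semialgebraic outlier score is recoverable, a class that includes nearest-neighbor distances and the local outlier factor. The proof combines Ax's transcendence theorem, matroid union, and a submodular function on subspaces.

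## 1 Introduction

Most outlier scores are functions of the geometry of a dataset. Examples are the distance to the $k$-th nearest neighbor (kNN) and the local outlier factor (LOF). A detector that is trained once and used across domains must receive this geometry in a format that does not depend on the original attributes.

UniOD does this by forming $K$ Gaussian similarity matrices and truncating each to rank $d$, which gives every point $Kd$ features. Its transformer branch sees only these features. Fu and Fan motivate the use of several bandwidths by information loss, and they explain their ablation over $K$ in the same way. The loss itself is not analyzed, which leaves three questions:

- **Amount of loss.** How much of the dataset survives truncation?
- **Bandwidths versus rank.** The $K$ matrices are entrywise powers of one another. Is a new bandwidth worth as much as $d$ new eigenvectors?
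- **Effect on detection.** If the dataset cannot be recovered, can its classical outlier scores still be?

We answer all three. In particular:

- We show that $Kd$ is exactly the largest dimension in which the features are lossless at all sample sizes.
- For $n\ge(2K+1)d$, we show that a surplus of one real parameter already gives global uniqueness.
- With a deficit of one parameter, we construct, for every nontrivial semialgebraic score, tasks labeled by that score on which all detectors using the features are at chance.

## 2 Related Work

**Spectral Embeddings and Their Inversion.** Finitely many Laplacian eigenfunctions embed a given manifold (Portegies, 2016), and pre-image methods invert kernel PCA with the help of the training points (Kwok & Tsang, 2004). These works locate points within one known geometry, whereas our unknown is the geometry itself. Closest to our question are the large-bandwidth asymptotics of Barthelmé & Usevich (2021) and Alvarez (2026). The latter shows that Gaussian kernel PCA converges to linear PCA, so $D$ components recover the data in the limit. We obtain exact recovery at every finite bandwidth, and we allow $d<D$.

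**Identifying a Space from Kernel Data.** Maria et al. (2019) identify a space from all eigenfunctions of its distance kernel. O'Hara (2025) identifies a generic finite metric space from the large-scale asymptotics of its magnitude function. Flora et al. (2026) give graphs that truncated spectral encodings cannot distinguish. We know of no earlier threshold for finite rank and finitely many prescribed bandwidths.

**Generic Identifiability.** A separating analytic family of measurements of $m$ parameters can be reduced to $2m+1$ generic ones (Sontag, 2002; Amir et al., 2023). Sontag (2026) shows that $m$ prescribed nondegenerate measurements can be completed by one generic measurement. In our setting every measurement is prescribed, and separation has to be proved. Our main tool is the theorem of Ax (1971), recently applied to Gaussian mixtures (Améndola & Rodriguez, 2026) and to attention (Marcotte & Bruna, 2026).

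## 3 Methodology

### 3.1 Problem Statement

Throughout, $n\ge4$, $2\le D<n$, $1\le d<n$, and $\beta_1,\dots,\beta_K$ are distinct positive numbers. For a dataset $X=(x_1,\dots,x_n)$ in $\mathbb R^D$ whose points are not all equal, put
$$\bar\sigma=n^{-2}\sum_{i,j}\|x_i-x_j\|,\qquad P(X)_{ij}=\|x_i-x_j\|^2/\bar\sigma^2 .$$
We have $P(X)=P(Y)$ exactly when $X$ and $Y$ are *similar*, that is, related by an isometry and a scaling. With $t_k=1/(2\beta_k^2)$, the similarity matrices of UniOD are
$$A_k(P)=\big(e^{-t_kP_{ij}}\big)_{i,j},\qquad k=1,\dots,K .$$

Call $X$ *admissible* if $\lambda_d(A_k)>\lambda_{d+1}(A_k)$ for all $k$, so that truncation is unambiguous. Let $\Pi_k$ project onto the top $d$ eigenvectors of $A_k$. The feature matrix $U_k\Lambda_k^{1/2}\in\mathbb R^{n\times d}$, up to the arbitrary choice of eigenvectors, is equivalent to its Gram matrix $A_k\Pi_k$. We therefore define the features as
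$$\Phi(X)=(A_1\Pi_1,\dots,A_K\Pi_K).$$

**Definition 3.1.** The features are *lossless at $(n,D)$* if Lebesgue-almost every $X\in\mathbb R^{n\times D}$ is admissible and has a constant $C_X$ such that
$$\|P(Y)-P(X)\|\le C_X\|\Phi(Y)-\Phi(X)\|\quad\text{for every admissible }Y\in\mathbb R^{n\times D}.\tag{1}$$

In particular, every dataset with the same features as $X$ is similar to $X$.

### 3.2 Proposed Approach

We first forget that $P$ comes from points. Let $E$ be the set of the $N=\binom n2$ pairs, and identify $\mathbb R^E$ with the symmetric matrices with zero diagonal. Let $\Omega\subset\mathbb R^E$ be the set where all $K$ eigengaps are positive. On $\Omega$ define the analytic map
$$\Psi(P)=(\Pi_k,A_k\Pi_k)_{k\le K}.$$
For an admissible dataset, $A_k$ is positive semidefinite, so $\Pi_k$ is the projector onto the range of $A_k\Pi_k$. Hence $\Psi$ and $\Phi$ carry the same information.

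A small symmetric perturbation $\dot A$ with $\dot A\Pi=0$ leaves $(\Pi,A\Pi)$ unchanged. Conversely, if the derivatives of $\Pi$ and $A\Pi$ vanish, then $\dot A\Pi=0$. Writing $\circ$ for the entrywise product, we get
$$\ker\Psi'(P)=\ker J_P,\qquad J_P(S)=\big((A_k\circ S)\Pi_k\big)_{k\le K}.\tag{2}$$
We find the rank of $J_P$ on all of $\mathbb R^E$, and then transfer the answer to Euclidean data.

## 4 Theoretical Analysis

### 4.1 Parameter Count Analysis

A dataset up to similarity has $m$ parameters, and $K$ symmetric matrices of rank $d$ have $\rho$ parameters, where
$$m=nD-\binom{D+1}2-1,\qquad \rho=K\Big(nd-\binom d2\Big).$$
Write $n=p_1+\dots+p_d$ with parts that differ by at most one, and set
$$r_0=\sum_a\min\Big\{\binom{p_a}2,\,Kp_a\Big\}+\sum_{a<b}\min\big\{p_ap_b,\;K(p_a+p_b-1)\big\}.\tag{3}$$

**Lemma 4.1.** If $n\ge(2K+1)d$, then $r_0=\rho$. If $n\le(2K-1)d$, then $r_0=N>m$. If $D\le Kd$, then $r_0>m$ for every $n$.

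### 4.2 Information Loss Analysis

Counting alone does not settle the question, for three reasons:

- A surplus of equations does not exclude distant second solutions.
- The $K$ matrices are functions of each other, so their eigenvectors could satisfy hidden relations.
- The bandwidths are fixed multiples of $\bar\sigma$. They cannot be perturbed, and rescaling the data does not change the matrices.

**Theorem 4.2.** If $m<r_0$, the features are lossless at $(n,D)$. In particular, they are lossless if $D\le Kd$, or if $n\le(2K-1)d$, or if $n\ge(2K+1)d$ and $m<\rho$.

A *semialgebraic score* is a real function $s(X)$ that is a semialgebraic function of $P(X)$. Examples are the kNN distance of a given point in units of $\bar\sigma$, its LOF, and its Mahalanobis distance.

**Theorem 4.3.** Let $n\ge(2K+1)d$ and $m>\rho$.

1. For almost every $X$, the nearby datasets with the same features form, up to similarity, a manifold of dimension $m-\rho$.
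2. Let $s$ be a semialgebraic score. For almost every $X$ at which $s$ is not locally constant, there is a random dataset $Y$, with a density supported arbitrarily close to $X$, such that the label $\mathbf 1[s(Y)>s(X)]$ is a fair coin independent of $\Phi(Y)$.

If $D>Kd$, then $m-\rho\ge n-\binom{D+1}2-1$, which is positive for large $n$. This gives the threshold.

**Corollary 4.4.** The features are lossless at $(n,D)$ for all $n$ if and only if $Kd\ge D$.

The exceptional null set cannot be removed.

**Proposition 4.5.** For all $K$, $d$ and bandwidths, there are two admissible datasets in $\mathbb R^6$ that have equal features and are not similar under any relabeling.

The theorems are proved in Appendix A, and Lemma 4.1 and Proposition 4.5 in Appendix B. The results have these consequences:

- The threshold depends only on the product $Kd$. Neither the values of the bandwidths nor their spacing matters.
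- Suppose tasks have dimension between $2$ and $Kd$ and, given $(n,D)$, have a density. Then every similarity-invariant detector is almost surely a function of the features. The dimension need not be supplied, because $Y$ in (1) may have lower dimension than $X$.
- For $n\ge(2K+1)d$, no regime with $m>\rho$ loses the dataset but keeps its kNN or LOF scores. Only scores that are not semialgebraic, such as the kernel reconstruction error, can survive.

## 5 Numerical Implications

We run no experiments. The table evaluates the theorems at the sizes of the 30 main benchmark datasets of Fu & Fan (2026), with their rank $d=256$.

| Dataset shape | Least lossless $K$ | Reason |
|---|---|---|
| 28 datasets with $D\le64$ | 1 | $D\le d$ |
| speech ($n=3686$, $D=400$) | 2 | $m=1{,}394{,}199$; $\rho=910{,}976$ at $K=1$; $D\le2d$ |
| InternetAds ($n=1966$, $D=1555$) | 4 | $m=1{,}847{,}339$; $\rho=1{,}411{,}968$ at $K=3$; $r_0=1{,}871{,}391$ at $K=4$ |

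Their choice $K=5$ is therefore lossless for all 30 shapes. They report that average AUROC rises from 72.89 at $K=1$ to 78.93 at $K=5$. For 14 of those 15 test shapes, generic data already lose nothing at $K=1$. Generic loss of exact information thus does not explain the gain. Conditioning, ease of learning and the non-generic structure of real data remain possible explanations.

## 6 Conclusion

The unified features of UniOD determine almost every dataset exactly up to dimension $Kd$. Beyond that dimension, for large $n$, they determine no nontrivial semialgebraic score.

Some finer points are left open. For every $n$, our proof gives losslessness when $m<r$ and loss when $m>r$, where $r$ is the generic rank of $J_P$. In the range $(2K-1)d<n<(2K+1)d$ we only show $r_0\le r\le\min\{N,\rho\}$. We do not treat $m=r$ or $D=1$, and we give neither a bound on $C_X$ nor an efficient decoder.

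## A Proof for Theorems 4.2 and 4.3

The argument has three parts: 1) Ax's theorem turns an unexpected coincidence of features into an inequality for a linear subspace; 2) a rank bound and symmetry exclude every subspace except a trivial one; 3) the trivial case is settled directly. Lemmas A.1–A.5 are proved in Appendix B.

A set is *definable* if it is built from polynomial and exponential inequalities by Boolean operations and projections. We use the following facts (van den Dries & Miller, 1994; van den Dries, 1998):

- A definable set is a finite union of connected analytic submanifolds.
- A projection does not raise its dimension, and lowers it by at most the largest fiber dimension.
- If $Z$ is definable and nonempty, then $\dim(\overline Z\setminus Z)<\dim Z$.

Let $\mathcal M\subset\mathbb R^E$ be the set of all $P(X)$. It is compact and semialgebraic of dimension $m$. Datasets with distinct points that affinely span $\mathbb R^D$ give a dense open subset $\mathcal M^\circ$. Through centered Gram matrices, $\mathcal M^\circ$ is an open part of the slice $\bar\sigma=1$ in the cone of such matrices of rank $D$. It is therefore an analytic $m$-manifold, and $X\mapsto P(X)$ is a submersion onto it. So it suffices to argue for almost every $P\in\mathcal M^\circ$.

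**Lemma A.1.** (i) $\Omega$ is open, dense and connected in $\mathbb R^E$. (ii) No nonempty open subset of $\mathcal M^\circ$ lies in an affine hyperplane.

Let $\mathbb F=\mathbb Q(t_1,\dots,t_K)$. An *$\mathbb F$-subspace* is one cut out by linear forms with coefficients in $\mathbb F$. There are countably many. For a connected analytic submanifold $\Gamma\subset\mathbb R^p$, let $L(\Gamma)$ be the common kernel of the $\mathbb F$-linear forms that are constant on $\Gamma$. Then $\Gamma\subset z+L(\Gamma)$ for $z\in\Gamma$. Passing to a nonempty connected open subset of $\Gamma$ does not change $L(\Gamma)$. Write $\operatorname{Exp}(z)=(e^{-t_kz_i})_{k,i}$.

**Lemma A.2.** Let $F(z)=H(\operatorname{Exp}z)$, where $H$ is an analytic semialgebraic map on an open set containing $\operatorname{Exp}\Gamma$. Suppose $F$ is constant on $\Gamma$, and $\Gamma$ lies in a semialgebraic set $Z$. Then for every $z\in\Gamma$,
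$$\operatorname{rank}F'(z)|_{L(\Gamma)}\le\dim Z-\dim\Gamma .$$
If $\dim Z=\dim\Gamma$, then $F$ is constant on a neighborhood of $z$ in $z+L(\Gamma)$.

The map $\Psi$ has this form, since a spectral projector is analytic and semialgebraic wherever there is a gap.

Let $T_P$ be the tangent space of $\mathcal M^\circ$ at $P$. For a linear subspace $V\subset\mathbb R^E$, define
$$h(V)=\max_{P\in\Omega}\operatorname{rank}J_P|_V,\qquad j(V)=\min_{P\in\mathcal M^\circ}\dim(T_P\cap V),\qquad\delta(V)=h(V)-j(V).$$
By Lemma A.1(i), the maximum is attained on a dense open set. Put $r=h(\mathbb R^E)$. Then $r\le\rho$, because $\dot A\mapsto\dot A\Pi$ has rank $nd-\binom d2$ on symmetric matrices.

The minimum is attained on an open semialgebraic set $\mathcal M_V\subset\mathcal M^\circ$ of full measure. Indeed, $m-\dim(T_{P(X)}\cap V)$ is the rank of the analytic map $X\mapsto P(X)\bmod V$, and datasets with distinct points form a connected set when $D\ge2$. The constant rank theorem gives
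$$\dim\big(\mathcal M_V\cap(P+V)\big)\le j(V)\quad\text{for all }P\in\mathbb R^E.\tag{4}$$

Call $P\in\mathcal M^\circ\cap\Omega$ *typical* if $P\in\mathcal M_V$ and $\operatorname{rank}J_P|_V=h(V)$ for every $\mathbb F$-subspace $V$.

**Lemma A.3.** Almost every $P\in\mathcal M^\circ$ is typical.

To bound $r$ from below, we allow infinite dissimilarities. For $W\in\mathbb R^E$ with nonnegative entries, put $A_k=I+W^{\circ t_k}$, with entrywise powers. When all $K$ gaps are positive, define $J^W$ by (2). It is continuous in $W$, and equals $J_P$ when $W_e=e^{-P_e}$ for all $e\in E$.

**Lemma A.4.** There is such a $W$, with positive gaps and support $G\subset E$ of size $r_0$, for which $J^W$ is injective on $\mathbb R^G$. Consequently $r\ge r_0$.

**Lemma A.5.** (i) If $m<r$, then $\delta(V)>0$ for every $V\ne0$. (ii) If $n\ge(2K+1)d$ and $m>\rho$, then $\delta(V)>\rho-m$ for every $V\ne\mathbb R^E$.

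**Step 1: local fibers.** Almost every $P$ is typical and has a neighborhood in $\mathcal M^\circ$ on which $\Psi|_{\mathcal M^\circ}$ has constant rank. Let $\Gamma$ be a connected local fiber through such a $P$, and let $V=L(\Gamma)$. Shrink $\Gamma$ so that it lies in $Z=\mathcal M_V\cap(P+V)$. Lemma A.2 and (4) give $h(V)\le j(V)-\dim\Gamma$, that is,
$$\delta(V)\le-\dim\Gamma.\tag{5}$$
We also have $\dim\Gamma\ge m-r$.

In Steps 2 and 3 we assume $m<r$. Then (5) and Lemma A.5(i) force $V=0$. Hence $\Psi|_{\mathcal M^\circ}$ is an immersion almost everywhere.

**Step 2: global uniqueness.** Consider the definable set of pairs
$$(P,Q)\in(\mathcal M^\circ\cap\Omega)\times(\mathcal M\cap\Omega)\quad\text{with}\quad P\ne Q,\quad\Psi(P)=\Psi(Q).$$
Suppose its first projection is not null in $\mathcal M^\circ$. By Sard's theorem, it contains a connected analytic $m$-manifold $\Gamma$ that projects diffeomorphically onto an open subset of $\mathcal M^\circ$. Put
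$$L=L(\Gamma),\qquad V=\{S:(S,0)\in L\}.$$
Then $V$ is an $\mathbb F$-subspace. Choose $(P,Q)\in\Gamma$ with $P$ typical, and shrink $\Gamma$ so that it lies in
$$Z=(\mathcal M_V\times\mathcal M)\cap\big((P,Q)+L\big).$$
By (4), the fibers of the second projection of $Z$ have dimension at most $j(V)$. Thus $\dim Z\le m+j(V)$. Applying Lemma A.2 to $F(\tilde P,\tilde Q)=\Psi(\tilde P)-\Psi(\tilde Q)$ gives
$$h(V)\le\operatorname{rank}F'(P,Q)|_L\le j(V).$$
Lemma A.5(i) yields $V=0$. Hence $\dim Z=m$, and by the second part of Lemma A.2, $F$ vanishes on an open subset of $(P,Q)+L$.

The first projection of $L$ is onto, by Lemma A.1(ii). The second is injective, because $V=0$. So both are bijective, and $(P,Q)+L$ is the graph of a map $\tilde P\mapsto R\tilde P+C$ with $R$ linear and invertible.

The value of $\Psi$ determines the Perron eigenvalue and the positive unit Perron vector of $A_1-I$. These are analytic on all of $\mathbb R^E$. They therefore agree at $\tilde P$ and at $R\tilde P+C$ for *every* $\tilde P\in\mathbb R^E$.

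Take $S$ such that $S$ and $RS$ each have a unique largest coordinate, at pairs $e$ and $f$ respectively. Such $S$ form a dense open set. Put $\tilde P=-\tau S$ and let $\tau\to\infty$. After division by their largest entries, the two matrices $A_1-I$ converge to the adjacency matrices of the single edges $e$ and $f$. Equality of the Perron vectors gives $e=f$. Equality of the Perron values then gives
$$\tau S_e-\big(\tau(RS)_e-C_e\big)\longrightarrow0 .$$
Thus $(RS)_e=S_e$ and $C_e=0$. Each $e$ arises from a nonempty open set of $S$, so $R=I$ and $C=0$. This contradicts $P\ne Q$.

**Step 3: the bound (1).** Let $\mathcal G$ be the graph of $\Psi$ over $\mathcal M\cap\Omega$. The projection of $\overline{\mathcal G}\setminus\mathcal G$ to the feature space has dimension less than $m$. Since $\Psi|_{\mathcal M^\circ}$ is an immersion almost everywhere, $\Psi(P)$ avoids this projection for almost every $P$.

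Fix such a $P$ at which immersion and uniqueness also hold. If $\Psi(Q_l)\to\Psi(P)$ with $Q_l\in\mathcal M\cap\Omega$, then every limit point of $(Q_l,\Psi(Q_l))$ lies in $\mathcal G$. Compactness and uniqueness give $Q_l\to P$. So $\|\Psi(Q)-\Psi(P)\|$ is bounded below outside any neighborhood of $P$. Inside a small neighborhood it is at least a constant multiple of $\|Q-P\|$, by immersion. As $\mathcal M$ is bounded, (1) holds with $\Psi$ in place of $\Phi$.

Finally, the projector onto the range is a bounded smooth function on matrices of rank $d$. So for fixed $X$, the difference of the values of $\Psi$ is at most a constant times $\|\Phi(Y)-\Phi(X)\|$. Since $r_0\le r$, Theorem 4.2 follows. ∎

**Step 4: the lossy regime.** Let $n\ge(2K+1)d$ and $m>\rho$, so that $r=\rho$. In Step 1, $\dim\Gamma\ge m-\rho$. Then (5) and Lemma A.5(ii) force $L(\Gamma)=\mathbb R^E$. Since $\delta(\mathbb R^E)=\rho-m$, (5) also gives $\dim\Gamma=m-\rho$. This is the first claim of Theorem 4.3.

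View $s$ as a function on $\mathcal M^\circ$. It is analytic outside a closed null set. Let $O\subset\mathcal M^\circ\cap\Omega$ be a connected open set on which $s$ is analytic and nonconstant.

Suppose $(\Psi,s)$ has rank at most $\rho$ throughout $O$. Then $s$ is constant on one of the local fibers $\Gamma\subset O$ just described. So a small piece of $\Gamma$ lies in a local level set of $s$, which is semialgebraic of dimension at most $m-1$. Lemma A.2 gives $\rho\le(m-1)-(m-\rho)$, which is false. By analyticity, $(\Psi,s)$ has rank $\rho+1$ almost everywhere in $O$.

Near a corresponding $X$, choose coordinates on $\mathbb R^{n\times D}$, centered at $X$, in which $\Psi$ depends only on the first $\rho$ coordinates and the next coordinate is $s-s(X)$. Let $Y$ be uniform on a small centered cube in these coordinates. The sign of that coordinate is a fair coin independent of the first $\rho$. This proves Theorem 4.3. ∎

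## B Lemmas and Proofs

### B.1 Proof for Lemma 4.1

We have $\binom p2\le Kp$ exactly when $p\le2K+1$, with equality at $p=2K+1$. Also,
$$pq-K(p+q-1)=(p-K)(q-K)-K(K-1).$$
If $n\ge(2K+1)d$, every minimum in (3) equals its second argument, and the sum is $\rho$. If $n\le(2K-1)d$, then $|p_a-K|\le K-1$ for all $a$. Every minimum then equals its first argument, and the sum is $N=m+1+\binom{n-D}2$.

It remains to treat $D\le Kd$ with $n>(2K-1)d$. Now all $p_a\ge K$. For $p,q\ge K$ we have $\binom p2\ge Kp-\binom{K+1}2$ and $pq\ge K(p+q)-K^2$. The second arguments of the minima satisfy the same bounds. Therefore
$$r_0\ge Kdn-d\binom{K+1}2-K^2\binom d2=Kdn-\binom{Kd+1}2 .$$
The function $x\mapsto nx-\binom{x+1}2$ is nondecreasing on integers $0\le x\le n$, and $D\le Kd<n$. Hence $r_0\ge m+1$. ∎

### B.2 Proof for Lemma A.1

(i) This is the von Neumann–Wigner count with a fixed diagonal. Each map $P\mapsto A_k(P)$ is a diffeomorphism onto the symmetric matrices with positive entries and unit diagonal. It suffices to show that, among these, the matrices with a repeated eigenvalue have codimension at least two.

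Split this semialgebraic set into finitely many manifolds with constant multiplicity pattern. At a point $A$ of one of them, let $\Pi$ project onto an eigenspace of dimension at least two. Differentiating $A\Pi=\lambda\Pi$ along the manifold gives $\Pi\dot A\Pi=\dot\lambda\Pi$. So $\dot A$ is orthogonal to all traceless symmetric matrices with range in that eigenspace, and these form a space of dimension at least two.

No nonzero matrix in that space is diagonal. Otherwise a coordinate vector would be an eigenvector of the positive matrix $A$. We therefore get at least two independent conditions on $\dot A\in\mathbb R^E$.

(ii) Suppose $\sum_{i<j}c_{ij}\|x_i-x_j\|^2=c\bar\sigma^2$ on an open set of datasets. By analytic continuation this holds for all datasets with distinct points, and by continuity for all datasets. The function $\bar\sigma^2$ is not differentiable where exactly one pair of points coincides, so $c=0$. The coefficient of $\langle x_i,x_j\rangle$ then gives $c_{ij}=0$. ∎

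### B.3 Proof for Lemma A.2

We use the following case of Ax (1971, Theorem 3), in the manner standard for atypical intersections (Zilber, 2002).

*If real analytic germs $y_1,\dots,y_q$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ is at least $q$ plus the generic rank of their Jacobian.*

Among the forms $-t_kz_i$, choose a maximal family $y=(y_1,\dots,y_q)$ that is $\mathbb Q$-linearly independent modulo constants on $\Gamma$. By analyticity, the germs at $z$ are independent in the same sense. On $\Gamma$, each form $-t_kz_i$ equals a constant plus a rational combination of the $y_l$. In particular, the Jacobian of $y|_\Gamma$ has rank $\dim\Gamma$.

The linear parts of these identities have coefficients in $\mathbb F$, so the identities hold on all of $z+L(\Gamma)$. Near $z$ in that affine space, we can therefore write $F=\tilde H(e^y)$. Here $\tilde H$ is analytic and semialgebraic on a small ball around $e^{y(z)}$ in $\mathbb R^q$.

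Germs with values in a semialgebraic set have transcendence degree at most its dimension. Thus $\operatorname{trdeg}(y|_\Gamma)\le\dim Z$, and Ax's theorem gives
$$\operatorname{trdeg}(e^y|_\Gamma)\ge q+\dim\Gamma-\dim Z .$$
The germ $e^y|_\Gamma$ takes values in one level set of $\tilde H$, so that level set has at least this dimension. If the ball is small, its dimension is at most
$$q-\operatorname{rank}\tilde H'(e^{y(z)})\le q-\operatorname{rank}F'(z)|_{L(\Gamma)} .$$
This proves the inequality. If $\dim Z=\dim\Gamma$, the level set has dimension $q$ and hence has interior. Then $\tilde H$ is constant on the ball. ∎

### B.4 Proof for Lemma A.3

By countability it suffices to fix $V$. Let $\mathcal B$ be the set of $P\in\mathbb R^E$ that lie outside $\Omega$ or satisfy $\operatorname{rank}J_P|_V<h(V)$. This set has empty interior. By the Tarski–Seidenberg theorem, membership in it is determined by the signs of finitely many polynomials in $\operatorname{Exp}P$.

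Let $f$ be the product of those polynomials that do not vanish identically as functions of $P$. Then $f\not\equiv0$. Near a point with $f\ne0$ all the signs are constant, so that point is not in $\mathcal B$. Hence $\mathcal B\subset\{f=0\}$.

If $f$ vanished on a subset of $\mathcal M^\circ$ of positive measure, it would vanish on a connected open subset $\Gamma$. Lemma A.1(ii) gives $L(\Gamma)=\mathbb R^E$. Lemma A.2 with $Z=\mathcal M$ would then give $f\equiv0$, a contradiction. ∎

### B.5 Proof for Lemma A.4

We begin with two observations about a real matrix $B$ of rank $\varrho$ with column set $E_0$.

**(a) Packing.** Suppose the column matroid of $B$ has a transitive automorphism group. Then some union of $K$ independent sets has size $\min\{|E_0|,K\varrho\}$.

Indeed, by the matroid union theorem (Oxley, 2011, Section 11.3), the largest size is the minimum over $E_1\subset E_0$ of $|E_0\setminus E_1|+K\operatorname{rank}E_1$. This function is submodular, so the union of all its minimizers is a minimizer. That union is invariant, so it is empty or equals $E_0$.

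**(b) No cancellation.** Let $G$ be a disjoint union of independent sets $G_1,\dots,G_K$, and let $B_G$ consist of the columns in $G$. There are finitely many linear hyperplanes in $\mathbb R^G$, each containing the all-ones vector, with the following property. If $w$ avoids them and $c_{k,e}\asymp\epsilon^{t_kw_e}$ as $\epsilon\to0$, then for small $\epsilon$ the system
$$B_G\operatorname{diag}(c_k)S=0,\qquad k=1,\dots,K,\tag{6}$$
has only the zero solution.

To see this, we use a Laplace expansion as in Whiteley (1988). In the $k$-th group, keep $|G_k|$ rows whose minor on $G_k$ is nonzero. The determinant of the resulting square system is a sum over maps $\kappa:G\to\{1,\dots,K\}$ with $|\kappa^{-1}(k)|=|G_k|$. Each term is either zero or of exact order $\epsilon^{\sum_et_{\kappa(e)}w_e}$, and at least one term is nonzero. Since the $t_k$ are distinct, the exponents are distinct linear forms in $w$, all with the same coefficient sum. Off the hyperplanes where two of them agree, a single term dominates.

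Now partition the points into blocks $I_1,\dots,I_d$ of sizes $p_1,\dots,p_d$. We construct $W$ so that each block supplies one of the top $d$ eigenvectors.

**Within a block.** Consider a block of size $p\ge2$. Let $B$ be the unsigned vertex–edge incidence matrix of the complete graph on it. For $p\ge3$ it has rank $p$, and its bases are the spanning subgraphs in which every component has exactly one cycle, of odd length. By (a), there is a union $G$ of $K$ disjoint independent sets with $|G|=\min\{\binom p2,Kp\}$. This also holds for $p=2$.

We may take $G$ connected. If it is not, then it is not complete, so $G_1$ is a basis. Choose a pair $f$ joining two components of $G$. In the component of $G_1$ containing one end of $f$, replace a cycle edge by $f$. This keeps $G_1$ a basis and reduces the number of components of $G$.

Fix a spanning tree of $G$ and a tree edge $e_0$. Choose lengths $\ell_{e_0}=0$, $\ell_e\in(0,1)$ on the other tree edges, and $\ell_e>p$ on the remaining edges of $G$. Let $\gamma_i$ be the shortest-path distance from $i$ to $e_0$, which is attained along the tree. Put $W_e=\epsilon^{\ell_e}$ on $G$, and $W_e=0$ elsewhere in the block.

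As $\epsilon\to0$, the matrix $W^{\circ t_k}$ tends to the adjacency matrix of $e_0$. Its Perron value $\lambda$ tends to $1$, and its other eigenvalues have nonpositive limits. Its positive unit Perron vector $u_k$ tends to $2^{-1/2}$ at both ends of $e_0$.

On the other vertices, $u_k=\sum_{l\ge0}\lambda^{-l-1}M^lb$. Here $M$ is the submatrix of $W^{\circ t_k}$ on those vertices, and $b_i=\sum_{v\in e_0}W_{iv}^{t_k}u_k(v)$. This is a sum over walks with nonnegative terms, and $\|M\|=O(\epsilon^c)$ for some $c>0$. Hence
$$u_k(i)\asymp\epsilon^{t_k\gamma_i}.$$

Multiply the $i$-th equation of $(W^{\circ t_k}\circ S)u_k=0$ by $u_k(i)$. This gives (6) with
$$c_{k,ij}=W_{ij}^{t_k}u_k(i)u_k(j)\asymp\epsilon^{t_kw_{ij}},\qquad w_{ij}=\ell_{ij}+\gamma_i+\gamma_j .$$
On a tree edge whose end farther from $e_0$ is $i$, we have $w_e=2\gamma_i$. So the linear map $\ell\mapsto w$ is injective, and $w$ ranges over an open subset of $\{w_{e_0}=0\}$. This hyperplane does not contain the all-ones vector, so we can choose $w$ to avoid the hyperplanes of (b).

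Fix a small $\epsilon$. For each block $a$ we obtain weights $W_a$ with support $G_{aa}$ and Perron vectors $u_{k,a}$ such that, for $S\in\mathbb R^{G_{aa}}$,
$$(W_a^{\circ t_k}\circ S)u_{k,a}=0\ \text{ for all }k\quad\Longrightarrow\quad S=0.\tag{7}$$
For a singleton block take $W_a=0$ and $u_{k,a}=1$.

Let $W^0=\bigoplus_aW_a$. For every $k$, the vectors $u_{k,1},\dots,u_{k,d}$ span the top eigenspace of dimension $d$ of $(W^0)^{\circ t_k}$, with a positive gap. If there are no singletons, this is because the Perron values exceed $1/2$ and all other eigenvalues are below $1/2$. If there is a singleton, all blocks have size at most two, the Perron values are $0$ or $1$, and the other eigenvalues are $-1$.

**Between blocks.** For $a<b$, the incidence matrix of the complete bipartite graph on $I_a\cup I_b$ has rank $p_a+p_b-1$. By (a), there is a union $G_{ab}$ of $K$ independent sets of size $\min\{p_ap_b,K(p_a+p_b-1)\}$.

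The vectors $u_{k,a}$ are now fixed. Apply (b), with a new small parameter, to $c_{k,ij}=(W^1_{ij})^{t_k}u_{k,a}(i)u_{k,b}(j)$. We obtain symmetric cross-block weights $W^1$ with support $\bigcup_{a<b}G_{ab}$ such that, for $S$ supported on this union,
$$\big((W^1_{ab})^{\circ t_k}\circ S_{ab}\big)u_{k,b}=0\ \text{ for all }k\text{ and all }a\ne b\quad\Longrightarrow\quad S=0.\tag{8}$$
Here the subscript $ab$ denotes the submatrix on $I_a\times I_b$.

**Gluing.** Put $W=W^0+\eta W^1$. Its support $G=\bigcup_{a\le b}G_{ab}$ has size $r_0$. For small $\eta$ the gaps remain positive, and
$$\tilde u_{k,b}:=\Pi_ku_{k,b}=u_{k,b}+O(\eta^{t_k}).$$
Suppose that along a sequence $\eta\to0$ there are unit vectors $S^\eta\in\mathbb R^G\cap\ker J^W$. We may assume $S^\eta\to S$. We have $(A_k\circ S^\eta)\tilde u_{k,b}=0$ for all $k$ and $b$.

The rows in $I_b$ converge to the equations in (7), so $S_{bb}=0$ for every $b$. The rows in $I_a$ with $a\ne b$, divided by $\eta^{t_k}$, read
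$$\big((W^1_{ab})^{\circ t_k}\circ S^\eta_{ab}\big)u_{k,b}+O(\|S^\eta_{aa}\|)+O(\eta^{t_k})=0 .$$
They converge to the equations in (8). Thus $S=0$, a contradiction.

So $J^W$ is injective on $\mathbb R^G$ for small $\eta$. Injectivity persists at nearby strictly positive $W$, which gives $r\ge r_0$. ∎

### B.6 Proof for Lemma A.5

Minimization over subspaces also governs the dimension of amoebas (Draisma et al., 2020). Here we use the Harder–Narasimhan idea that an extremal minimizer inherits all symmetries.

For fixed $P$, the function $V\mapsto\operatorname{rank}J_P|_V$ is submodular, and $V\mapsto\dim(T_P\cap V)$ is supermodular. Any four subspaces attain their values of $h$ at a common point, and likewise for $j$. Therefore
$$\delta(V+V')+\delta(V\cap V')\le\delta(V)+\delta(V').$$
The minimizers of $\delta$ are thus closed under sums and intersections, so there is a largest one and a smallest one. Since $\delta$ is invariant under relabeling the points, both are invariant subspaces.

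For $n\ge4$, the permutation representation on pairs is the sum of three pairwise non-isomorphic irreducible representations:

- $V_0$, the constants;
- $V_1=\{S_{ij}=a_i+a_j:\sum_ia_i=0\}$;
- $V_2$, the matrices with zero row sums.

So an invariant subspace either lies in $V_0+V_1$ or contains $V_2$. We need three facts.

*First, $J_P$ is injective on $V_0+V_1$.* Let $S_{ij}=a_i+a_j$ lie in its kernel, and let $u>0$ be the Perron vector of $A_1$. Then
$$0=\sum_ia_iu_i\big((A_1\circ S)u\big)_i=\sum_{i<j}(A_1)_{ij}u_iu_j(a_i+a_j)^2,$$
so $S=0$.

For the other two facts, take distinct nonzero points $y,x_3,\dots,x_n$ with $2y+\sum_{i\ge3}x_i=0$ and with $x_3,x_4$ linearly independent. Put $x_1=y+\epsilon\omega$ and $x_2=y-\epsilon\omega$, where $\omega$ is a unit vector orthogonal to $y$. Both facts follow from open conditions that we verify at this configuration for some small $\epsilon$. We may then perturb it to span $\mathbb R^D$.

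*Second, some $T_P$ contains neither $V_0$ nor $V_1$.* The normalization by $\bar\sigma$ gives $\sum_{i<j}S_{ij}/\sqrt{P_{ij}}=0$ on $T_P$. This fails on $V_0$. It holds on $V_1$ only if the sums $\sum_{j\ne i}P_{ij}^{-1/2}$ are all equal. As $\epsilon\to0$, the first of these sums diverges and the third stays bounded.

*Third, $T_P+V_2=\mathbb R^E$ for some $P$.* We must show that the row sums of $P(X)$ have independent differentials. For centered data, the row sums are an invertible linear transform of the numbers $\|x_i\|^2/\bar\sigma^2$. A dependence therefore gives $a\ne0$, a scalar $c$ and a vector $v$ with
$$a_ix_i+cg_i=v\ \text{ for all }i,\qquad g_i=\sum_{j\ne i}\frac{x_i-x_j}{\|x_i-x_j\|}.$$
If $c=0$, the equations for $i=3,4$ give $v=0$, and then $a=0$. So we may take $c=1$.

Suppose such a dependence exists for arbitrarily small $\epsilon$. Since $\|g_i\|\le n$, the equations for $i=3,4$ keep $v$ bounded, so $a_1$ and $a_2$ are bounded too. Subtracting the first two equations and pairing with $\omega$ gives $\epsilon(a_1+a_2)=-2+o(1)$. This is impossible.

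The first two facts give $\delta(V)>0$ for every nonzero invariant $V\subset V_0+V_1$. For $V\supset V_2$ of codimension $c$, the third gives $j(V)=m-c$. Since $h(V)\ge r-c$, we get $\delta(V)\ge r-m$.

(i) If $m<r$, every nonzero invariant subspace has $\delta>0=\delta(0)$. So the largest minimizer is $0$, which proves the claim.

(ii) Here $r=r_0=\rho$ and $\delta(\mathbb R^E)=\rho-m<0$. Let $V\supset V_2$ be a proper invariant subspace of codimension $c$. It contains no coordinate vector, since the relabelings of a coordinate vector span $\mathbb R^E$.

At the $W$ of Lemma A.4, $J^W$ has rank $\rho$ and kernel $\mathbb R^{E\setminus G}$. This kernel is nonzero because $\rho<m<N$, so it is not contained in $V$. Hence $\operatorname{rank}J^W|_V>\rho-c$. The same holds at nearby positive $W$, so $\delta(V)>\rho-m$.

Every proper invariant subspace therefore has $\delta>\delta(\mathbb R^E)$. So the smallest minimizer is $\mathbb R^E$, which proves the claim. ∎

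### B.7 Proof for Proposition 4.5

We combine the classical pair of a hexagon and two triangles with a product construction. Flora et al. (2026) use graph products for a similar purpose.

For each of these two graphs on six vertices, take the indicator vectors of its six edges. This gives sets $\mathcal H_1,\mathcal H_2$ in a hyperplane of $\mathbb R^6$, which we identify with $\mathbb R^5$. In both sets, every point has two others at squared distance $2$ and three at squared distance $4$.

Fix $q>d$ and let $X_l=\{1,\dots,q\}\times\epsilon\mathcal H_l\subset\mathbb R^6$ for $l=1,2$. The two datasets have the same $\bar\sigma$. Their similarity matrices factor as $B_k\otimes C_{k,l}$, where $B_k$ does not depend on $l$. The matrices $C_{k,1}$ and $C_{k,2}$ have the same constant row sum, and hence the same Perron pair.

As $\epsilon\to0$, each $C_{k,l}$ tends to the all-ones matrix. Meanwhile $B_k$ tends to a Gaussian kernel matrix of distinct points on a line. That matrix is strictly totally positive, so its eigenvalues are positive and simple (Pinkus, 2010). For small $\epsilon$, both datasets are therefore admissible. Their top $d$ eigenpairs are the products of those of $B_k$ with the common Perron pair, so $\Phi(X_1)=\Phi(X_2)$.

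The graph of closest pairs contains a triangle in one dataset and none in the other. Hence no relabeling makes them similar. ∎
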